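# Sharp Limits of Borrowing from Several External Sources under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can be borrowed with type I error control when each of $J$ sources lies within a known 1-Wasserstein distance of the current control distribution. The BOND procedure of Kimura and Tamano (2026) corrects for the resulting bias source by source. We determine how far this correction can be improved, for outcomes in $[0,1]$ and without covariates.

With one or two sources, the best source-by-source bound on the control mean is sharp. With three, sources that agree in mean but differ in shape can identify the control distribution exactly. If $J\ge3$ sources share the control mean and the common radius is $c$ times their largest distance from the controls, the bias bound can shrink by the factor $\min\{1,J(c-1)/(c(J-2))\}$ and no further.

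We give a test with finite-sample error control. For ordinal outcomes with category probabilities bounded below, its detection threshold is optimal among all valid tests at every configuration, up to an explicit factor. Finally, the exact worst-case sensitivity of the sharp bound to the radii is $J^{(1/2+o(1))J}$. As a result, there are single-arm trials with an identified control mean in which every valid test needs $J^{(1+o(1))J}$ patients per source to detect effects of order $J^{-5/2}$.

**Keywords:** Clinical trials; Distributionally robust optimization; Information borrowing; Partial identification; Wasserstein ball

## 1 Introduction

Trials with a small or absent control arm often draw on several earlier studies or registries (Viele et al., 2014). Power priors and meta-analytic priors discount such data to allow for population differences (Ibrahim and Chen, 2000; Schmidli et al., 2014). If those differences are unrestricted, borrowing typically cannot raise power at a fixed type I error rate (Kopp-Schneider et al., 2020).

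Kimura and Tamano (2026) restrict the differences by Wasserstein balls. Their procedure, BOND, averages the group means and subtracts the worst-case bias. They prove that no smaller constant correction is valid, and their multi-source extension adds up the corrections of the individual sources. The balls therefore enter only through the mean differences they allow, as the revised version of their paper states explicitly. However, all the balls constrain the *same* control distribution. We ask whether this fact gives a test further information about the control mean, and how much.

Three lines of work bear on the question.

- Bias-aware inference and the modulus of continuity describe optimal procedures in convex models (Donoho and Liu, 1991; Cai and Low, 2004; Armstrong and Kolesár, 2018). Intersection bounds combine several bounds on one scalar (Chernozhukov et al., 2013).
- Robust optimization over intersections of Wasserstein balls is the closest earlier work. Wang et al. (2024) and Rychener et al. (2024) prove duality results. The latter also relate the dual to barycenters, prove continuity in the data, and obtain confidence bounds by enlarging the radii. Şen et al. (2026) give tractable relaxations and show that they are exact in certain elliptical 2-Wasserstein models. For the mean, their static relaxation equals the best source-by-source bound.
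- On the line, $W_1$ is an $L^1$ metric. We use its decomposition into cuts (Deza and Laurent, 1997) and its medians (Carlier et al., 2023).

The dual formula and the confidence bound below adapt these known ideas. To our knowledge, the following results are new. All concern outcomes in $[0,1]$ without covariates.

1. We find the largest possible reduction of the bias bound (Theorem 3.2). When the sources share the control mean and the common radius is $c$ times their largest distance, a reduction is possible exactly when $J>2c$.
2. For ordinal outcomes with probabilities bounded below, we prove a lower bound for all valid tests at each control configuration. One test matches it up to an explicit factor (Theorems 3.4 and 3.5). In a three-source example with a small control arm, this test improves the detection rate of every test that is valid under mean bounds alone (Corollary 3.6).
3. We find the exact worst-case Lipschitz constant of the sharp bound in the radii. It grows faster than exponentially in $J$, and there are configurations at which every valid test pays it, up to polynomial factors (Theorem 3.7).

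Section 2 fixes the model, and Section 3 states the results. Section 4 gives closed-form illustrations, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal P$ be the set of probability laws on $[0,1]$. We identify $P\in\mathcal P$ with its survival function $G_P(y)=P(Y>y)$ on $[0,1)$. With $\|\cdot\|$ the $L^1$ norm,

$$
\mu(P)=\int_0^1G_P,\qquad W_1(P,Q)=\|G_P-G_Q\|\ge|\mu(P)-\mu(Q)|.
$$

We observe independent i.i.d. samples from the following groups:

- the experimental arm, with law $P_T$ and size $n_T\ge1$;
- the current control arm, with law $P_0$ and size $n_0\ge0$;
- $J$ external sources, with laws $P_1,\dots,P_J$ and sizes $n_1,\dots,n_J\ge1$.

The case $n_0=0$ is a single-arm trial, and then $n_0^{-1/2}=\infty$. Put $m=\min_{j\ge1}n_j$. Write $G_j$ and $\mu_j$ for the survival function and mean of $P_j$, and $\hat P_j$ and $\bar Y_j$ for the empirical law and sample mean. We call $\mathbf P=(P_0,\dots,P_J)$ the *control configuration*. The treatment effect is $\theta=\mu_T-\mu_0$, and we test $H_0\colon\theta\le0$ at a level $\alpha\in(0,1/4]$.

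A configuration is *$(K,p)$-ordinal* if $P_0,\dots,P_J$ are supported on the grid $\{0,1/K,\dots,1\}$ and give each grid point mass at least $p>0$. Their survival functions are then constant on the intervals $I_k=[(k-1)/K,k/K)$, $k=1,\dots,K$.

### 2.2 Wasserstein Ambiguity Sets

Fix radii $\rho=(\rho_1,\dots,\rho_J)$ and set $\rho_0=0$. We distinguish two restrictions:

$$
W_1(P_j,P_0)\le\rho_j\quad(j=1,\dots,J),\tag{W}
$$

$$
|\mu_j-\mu_0|\le\rho_j\quad(j=1,\dots,J).\tag{M}
$$

The first implies the second. Kimura and Tamano place their balls on joint laws of covariates and outcomes. That restriction implies (W), so our tests remain valid in their model. Our sharpness statements concern the case without covariates.

BOND estimates $\mu_0$ by $w_0\bar Y_0+\sum_{j\ge1}w_j\bar Y_j$, with nonnegative weights summing to one, and adds the correction $\sum_{j\ge1}w_j\rho_j$. It thus averages the upper bounds $\mu_j+\rho_j$ on $\mu_0$. The best bound of this kind, which is sharp under (M), is

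$$
B=\min\Bigl\{1,\ \min_{1\le j\le J}(\mu_j+\rho_j)\Bigr\}.
$$

Given the external laws, the sharp bound under (W) is

$$
U=U(\rho)=\max\{\mu(P):P\in\mathcal P,\ W_1(P,P_j)\le\rho_j\text{ for }j=1,\dots,J\}.
$$

The maximum exists because $(\mathcal P,W_1)$ is compact. Under (W), we have $\mu_0\le U\le B$. The *slack* of the configuration is

$$
s=\min_{1\le j\le J}\{\rho_j-W_1(P_j,P_0)\}\ge0.
$$

### 2.3 Detection Thresholds

A possibly randomized test $\varphi$ is *valid under (W)* if it rejects with probability at most $1/4$ whenever $\theta\le0$ and (W) holds. Validity under (M) is defined in the same way. This lenient definition makes our lower bounds apply also to tests whose level is only approximate.

The *detection threshold* of $\varphi$ at $\mathbf P$ is the largest effect that it can miss:

$$
\Theta(\varphi;\mathbf P)=\sup\{\mu(P_T)-\mu_0:\ P_T\in\mathcal P,\ \text{the power at }(P_T,\mathbf P)\text{ is below }3/4\}.
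$$

For $\delta=(\delta_0,\dots,\delta_J)\ge0$, with $\delta_0=\infty$ allowed, define the modulus

$$
\omega(\delta)=\max\{\mu(P)-\mu_0:P\in\mathcal P,\ W_1(P,P_j)\le\rho_j+\delta_j\text{ for }j=0,\dots,J\}.
$$

Here the current controls act as one more source, with radius zero.

## 3 Proposed Method

Throughout this section, $\mathbf P$ satisfies (W).

### 3.1 Worst-Case Mean over an Intersection of Balls

For $S\subseteq\{1,\dots,J\}$, set $\sigma_j(S)=-1$ if $j\in S$ and $\sigma_j(S)=1$ otherwise. With $\min_\emptyset=1$ and $\max_\emptyset=0$, let

$$
a_S=\int_0^1\Bigl(\min_{j\in S}G_j-\max_{j\notin S}G_j\Bigr)_+,
$$

$$
D(\beta)=\sum_{j=1}^J\beta_j(\rho_j-\mu_j)+\sum_Sa_S\Bigl(1-\sum_{j=1}^J\beta_j\sigma_j(S)\Bigr)_+ .
$$

For a matrix $X$, write $\|X\|_{\infty\to1}=\max_{\|t\|_\infty\le1}\|Xt\|_1$. Define

$$
H_J=\max\bigl\{\|N^{-1}\|_{\infty\to1}:\ N\in\{-1,1\}^{k\times k}\text{ invertible},\ 1\le k\le J\bigr\}.
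$$

**Proposition 3.1 (Sharp bound).**

(i) $U=\min_{\beta\in[0,\infty)^J}D(\beta)$.

(ii) For $\delta\ge0$, we have $U(\rho+\delta\mathbf 1)-U(\rho)\le H_J\delta$. If $s>0$, the difference is also at most $\delta(U-\mu_0)/s$.

(iii) If $J\le2$, then $U=B$. If $J=3$, then

$$
U=\min\Bigl\{B,\ \int_0^1\operatorname{med}(G_1,G_2,G_3)+\rho_1+\rho_2+\rho_3-\frac12\sum_{1\le i<j\le3}W_1(P_i,P_j)\Bigr\}.
$$

The proof is in Appendix A.2. When $\sum_j\beta_j=1$, we have $D(\beta)=\sum_j\beta_j(\mu_j+\rho_j)$, which is the bound BOND uses. Every improvement comes from multipliers whose sum exceeds one.

The three-source formula shows the mechanism: distance between the sources uses up part of the radii. The absence of any gain for $J\le2$ reflects the classical three-ball intersection property of $L^1$ (Lindenstrauss, 1964), since $\{P:\mu(P)\ge t\}$ is itself a ball around the point mass at one.

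### 3.2 The Largest Possible Reduction of the Bias Correction

For $J\ge3$ and $0<r\le1/\{2J(J+1)\}$, define the *cyclic configuration* as follows. Take $K=J$, let $P_0$ be uniform on the grid, and put

$$
G_j=G_0+\frac{Jr}{2}\bigl(\mathbf 1_{I_j}-\mathbf 1_{I_{j+1}}\bigr),\qquad I_{J+1}:=I_1 .
$$

This configuration is $(J,1/\{2(J+1)\})$-ordinal. Every source has mean $\mu_0=1/2$ and lies at distance $r$ from $P_0$.

Set $h_J=Js/(J-2)$ for $J\ge3$, and $h_J=\infty$ for $J\le2$.

**Theorem 3.2 (Limit of improvement).**

(i) For every $0\le h\le\min\{B-\mu_0,h_J\}$, some $P\in\mathcal P$ satisfies $W_1(P,P_j)\le\rho_j$ for all $j\ge1$ and

$$
\mu(P)-\mu_0=W_1(P,P_0)=h.
$$

In particular, $U-\mu_0\ge\min\{B-\mu_0,h_J\}$.

(ii) The last inequality is an equality at the cyclic configuration with any common radius $\rho_1=\dots=\rho_J\ge r$. If the radius equals $r$, then $P_0$ is the only law in all $J$ balls.

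The proof is in Appendix A.3. Part (i) holds for arbitrary laws, means and radii. It has a simple form when the radius exceeds the true distances by a fixed multiplier.

**Corollary 3.3 (Exact reduction factor).** Let $J\ge3$ and $c\ge1$. Consider configurations with $\mu_1=\dots=\mu_J=\mu_0<1$ and common radius $c\max_jW_1(P_j,P_0)>0$. The smallest value of $(U-\mu_0)/(B-\mu_0)$ over these configurations is

$$
\min\Bigl\{1,\ \frac{J(c-1)}{c(J-2)}\Bigr\}.
$$

This value is below one if and only if $J>2c$.

The proof is in Appendix A.3. The gain therefore does not require the radii to be tight. More slack only requires more sources.

### 3.3 Test Definition and Finite-Sample Optimality

Let $\ell=1+\sqrt{2\log\{(J+2)/\alpha\}}$ and $\varepsilon_j=\ell/(2\sqrt{n_j})$ for $j\in\{T,0,\dots,J\}$. Define

$$
\hat U=\max\{\mu(P):W_1(P,\hat P_j)\le\rho_j+\varepsilon_j\text{ for all }j\in\{0,\dots,J\}\text{ with }n_j\ge1\},
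$$

with $\hat U=1$ if no such $P$ exists. The proposed test is

$$
\varphi^\ast=\mathbf 1\{\bar Y_T-\varepsilon_T>\hat U\}.
$$

**Theorem 3.4 (Size and power).** For all sample sizes, $\varphi^\ast$ has level $\alpha$ under (W). Its power is at least $1-\alpha$ whenever $\theta>2\varepsilon_T+\omega(2\varepsilon_0,\dots,2\varepsilon_J)$. Consequently,

$$
\Theta(\varphi^\ast;\mathbf P)\le\frac{\ell}{\sqrt{n_T}}+\min\Bigl\{\frac{\ell}{\sqrt{n_0}},\ U-\mu_0+\frac{\ell H_J}{\sqrt m}\Bigr\}.
$$

If $s>0$, then $H_J$ may be replaced by $(U-\mu_0)/s$.

The proof is in Appendix A.4. The test assumes nothing about the shapes of the sources. It exploits their disagreement when there is some, and it keeps its level when there is none.

**Theorem 3.5 (Lower bounds for all tests).** Let $\varphi$ be valid under (W).

(i) If $n_0=0$, then $\Theta(\varphi;\mathbf P)\ge U-\mu_0$ at every configuration.

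In (ii) and (iii), let $\mathbf P$ be $(K,p)$-ordinal and put $\kappa=p/(4K)$.

(ii) With $\delta_j=\kappa/\sqrt{(J+1)n_j}$ for $j=0,\dots,J$,

$$
\Theta(\varphi;\mathbf P)\ge\max\{\kappa/\sqrt{n_T},\ \omega(\delta)\}.
$$

Consequently,

$$
\Theta(\varphi^\ast;\mathbf P)\le\frac{8K\ell\sqrt{J+1}}{p}\,\Theta(\varphi;\mathbf P).
$$

(iii) $\Theta(\varphi;\mathbf P)\ge\min\{B-\mu_0,\ h_J,\ \kappa/\sqrt{n_0}\}$. If $\varphi$ is valid under (M), the term $h_J$ can be dropped.

The proof is in Appendix A.5. In part (ii), the competing test may be tailored to $\mathbf P$, while $\varphi^\ast$ is the same for all configurations. The factor does not depend on the sample sizes or the radii. Part (iii) shows that with one or two sources, the Wasserstein restriction leaves in place the barrier imposed by the mean restriction. A third source can remove it.

**Corollary 3.6 (Separation with three sources).** At the cyclic configuration with $J=3$ and common radius $r$,

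$$
\Theta(\varphi^\ast;\mathbf P)\le\ell\bigl(n_T^{-1/2}+3m^{-1/2}\bigr).
$$

If $\varphi$ is valid under (M), or is valid under (W) and ignores one of the sources, then

$$
\Theta(\varphi;\mathbf P)\ge\min\{r,\ 1/(96\sqrt{n_0})\}.
$$

The proof is in Appendix A.5. For fixed $r$ and $\min(n_T,m)/\max(n_0,1)\to\infty$, the ratio of the two thresholds diverges. The comparison covers every procedure whose validity rests on mean bounds, whatever its weights or tuning parameters.

### 3.4 The Cost of Many Sources

The constant $H_J$ is a Hoffman-type constant (Hoffman, 1952). The next result shows that it is exact and that no test can avoid it.

**Theorem 3.7 (Exact sensitivity and its statistical price).**

(i) $H_J$ is the smallest constant for which the first inequality in Proposition 3.1(ii) holds for all configurations and radii. We have $H_1=H_2=1$, $H_3=3$, and $H_J=J^{(1/2+o(1))J}$ as $J\to\infty$.

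(ii) For each $J$, there are radii and an ordinal configuration with at most $J+1$ categories and $U=\mu_0$, with the following property. If $n_1=\dots=n_J=m$, every test $\varphi$ valid under (W) satisfies

$$
\Theta(\varphi;\mathbf P)\ge\frac{1}{8(J+1)^{5/2}}\min\Bigl\{1,\ \frac1{\sqrt{n_0}},\ \frac{H_J}{\sqrt m}\Bigr\}.
$$

The proof is in Appendix A.6. The growth rate in (i) comes from the ill-conditioned matrices of Alon and Vũ (1997).

At the configuration in (ii), the external laws determine the sharp bound $U=\mu_0$. Theorem 3.4 gives the matching upper bound $\ell(n_T^{-1/2}+\min\{n_0^{-1/2},H_Jm^{-1/2}\})$. Up to polynomial factors, one concurrent control is therefore worth $H_J^2=J^{(1+o(1))J}$ patients from each source. In a single-arm trial, effects of order $J^{-5/2}$ can be missed until $m$ exceeds $H_J^2$.

This cost arises only when the slack is small. With a common radius equal to $c>1$ times the largest true distance, $(U-\mu_0)/s\le2c/(c-1)$ for every $J$.

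### 3.5 Implementation

Lemma A.1 computes $\hat U$ by a linear program. With $n$ control observations in total, the program has at most $(J+2)(n+1)$ nontrivial variables.

The constants in $\varphi^\ast$ are conservative. When the external samples are large, the sharp bound can instead be inserted into a Wald statistic. For $\gamma\in(0,1)$, compute $\hat U_H$ like $\hat U$, but from the external sources only and with

$$
\eta_j=\frac{1+\sqrt{2\log(J/\gamma)}}{2\sqrt{n_j}}
$$

in place of $\varepsilon_j$. For $w\in[0,1]$, let $v^2(w)=\operatorname{Var}(P_T)/n_T+(1-w)^2\operatorname{Var}(P_0)/n_0$, and let $\hat v(w)$ use the sample variances. Define

$$
\psi_w=\mathbf 1\{\bar Y_T-(1-w)\bar Y_0-w\hat U_H>z_{1-\alpha}\hat v(w)\}.
$$

**Proposition 3.8 (Wald version).** Fix $J$ and let $n_T,n_0\to\infty$. The following hold uniformly over laws that satisfy (W) and have $\operatorname{Var}(P_T)$ and $\operatorname{Var}(P_0)$ at least a fixed positive constant.

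(i) The size of $\psi_w$ is at most $\alpha+\gamma+o(1)$, even if $w$ depends on the external data.

(ii) If $w$ is nonrandom, $\gamma\to0$ and $n_T\log(1/\gamma)/m\to0$, the power is

$$
\Phi\Bigl(\frac{\theta-w(U-\mu_0)}{v(w)}-z_{1-\alpha}\Bigr)+o(1).
$$

The proof is in Appendix A.7. For sources with mean $\mu_0$ and a common radius, the power of BOND with total external weight $w$ has the same form, with the radius in place of $U-\mu_0$. Thus $\psi_w$ validly shrinks the radius using the external data.

## 4 Numerical Illustrations

The numbers in this section come from the formulas above. No simulation is involved.

### 4.1 Three Sources with Four Response Categories

Table 1 shows the cyclic configuration with $J=3$ and $r=1/30$.

**Table 1.** Category probabilities.

| Outcome | $0$ | $1/3$ | $2/3$ | $1$ | Mean |
|---|---|---|---|---|---|
| Current control | 0.25 | 0.25 | 0.25 | 0.25 | 0.5 |
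| Source 1 | 0.20 | 0.35 | 0.20 | 0.25 | 0.5 |
| Source 2 | 0.25 | 0.20 | 0.35 | 0.20 | 0.5 |
| Source 3 | 0.30 | 0.20 | 0.20 | 0.30 | 0.5 |

With radius $1/30$, any one or two sources give the bound $0.5+1/30$. The pairwise distances are all $1/15$, so Proposition 3.1(iii) gives $U=0.5$ when all three are used.

Now take a 1:1 trial with $m/n_T\to\infty$ and $P_T\to P_0$. Let $\theta$ be of order $n_T^{-1/2}$, such that the current-only test has limiting power 0.40 at $\alpha=0.025$. For any nonrandom weights, BOND has limiting power at most 0.40, because its correction exceeds $\theta$ unless the external weight tends to zero. With $\gamma\to0$ slowly, $\psi_1$ multiplies the noncentrality by $\sqrt2$ and has limiting power about 0.67.

### 4.2 Conservative Radii

Table 2 evaluates Corollary 3.3. The multiplier $c=1.5$ is the one that Kimura and Tamano apply to empirical distances in their original simulations.

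**Table 2.** Smallest possible ratio of the sharp bias bound to the source-by-source bound.

| $c$ | $J\le2$ | $J=3$ | $J=4$ | $J=6$ | $J=10$ |
|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 0 | 0 |
| 1.25 | 1 | 0.60 | 0.40 | 0.30 | 0.25 |
| 1.5 | 1 | 1 | 0.67 | 0.50 | 0.42 |
| 2 | 1 | 1 | 1 | 0.75 | 0.63 |

## 5 Discussion

Starting with three sources, a Wasserstein restriction can say more about the control mean than the mean bounds it implies. We have determined the largest possible gain, given a test that realizes it, and identified its worst-case cost in external sample size.

The gain requires survival functions that cross. If $G_1\le\dots\le G_J$, the piecewise linear path through $0,G_1,\dots,G_J,1$ contains a law with mean $B$. That law is at distance $|B-\mu_j|\le\rho_j$ from $P_j$, so $U=B$. Binary outcomes and pure location shifts therefore offer no improvement. The gain also requires category counts or individual outcomes, and it relies on (W) being true. A radius justified only as a bound on mean differences cannot support it.

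Three questions remain open. First, our optimality result at each configuration is restricted to ordinal outcomes. For general laws on $[0,1]$, we have shown only that the single-arm threshold is optimal up to an additive term $\ell(n_T^{-1/2}+H_Jm^{-1/2})$. Second, we have not found the best constant in Theorem 3.5(ii). Third, differences in covariates also use up the radii, so the sharp bound with covariates can be smaller than $U$.

## Appendix A: Proofs

### A.1 Technical Lemmas

**Lemma A.1 (Reduction to a linear program).** For any $P_1,\dots,P_J$ and $\rho$, the means of the laws in the intersection of the $J$ balls are exactly the values $\sum_Sx_S$ subject to

$$
0\le x_S\le a_S,\qquad \mu_j+\sum_S\sigma_j(S)x_S\le\rho_j\quad(j=1,\dots,J).\tag{A.1}
$$

*Proof.* Partition $[0,1)^2$ into the cells

$$
C_S=\{(y,u):\{j:u<G_j(y)\}=S\}.
$$

The section of $C_S$ at $y$ has length $a_S(y)=(\min_{j\in S}G_j(y)-\max_{j\notin S}G_j(y))_+$. Hence $C_S$ has area $a_S$, and

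$$
\sum_Sa_S(y)=1,\qquad\sum_{S\ni j}a_S(y)=G_j(y).
$$

Given $P$, let $x_S$ be the area of $C_S\cap\{u<G_P(y)\}$. Then $\mu(P)=\sum_Sx_S$. The distance $W_1(P,P_j)$ is the area of the symmetric difference of the regions under $G_P$ and $G_j$, so

$$
W_1(P,P_j)=\sum_{S\ni j}(a_S-x_S)+\sum_{S\not\ni j}x_S=\mu_j+\sum_S\sigma_j(S)x_S .
$$

Conversely, let $x$ satisfy (A.1). Put $t_S=x_S/a_S$, with $0/0=0$, and $g(y)=\sum_St_Sa_S(y)\in[0,1]$. Then $\int g=\sum_Sx_S$ and

$$
|g(y)-G_j(y)|\le\sum_{S\ni j}(1-t_S)a_S(y)+\sum_{S\not\ni j}t_Sa_S(y).
$$

Integrating gives $\|g-G_j\|\le\rho_j$.

Let $G$ be the right-continuous decreasing rearrangement of $g$. It is a survival function with the same integral as $g$. With $\operatorname{Leb}$ denoting Lebesgue measure,

$$
\|G-G_j\|=\int_0^1\bigl|\operatorname{Leb}\{g>u\}-\operatorname{Leb}\{G_j>u\}\bigr|\,du\le\int_0^1\operatorname{Leb}\bigl(\{g>u\}\triangle\{G_j>u\}\bigr)\,du=\|g-G_j\|.
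$$

So $G$ lies in every ball. ∎

**Lemma A.2 (Concentration).** The empirical law $\hat P$ of $n$ observations from $P\in\mathcal P$ satisfies

$$
\mathbb P\Bigl\{W_1(\hat P,P)>\frac{1+\sqrt{2t}}{2\sqrt n}\Bigr\}\le e^{-t}\qquad(t>0).
$$

*Proof.* Each $G_{\hat P}(y)$ is unbiased with variance at most $1/(4n)$, so $\mathbb EW_1(\hat P,P)\le1/(2\sqrt n)$. Changing one observation changes the distance by at most $1/n$. By the bounded differences inequality (McDiarmid, 1989), the distance exceeds its mean by $x$ with probability at most $e^{-2nx^2}$. Take $x=\sqrt{t/(2n)}$. ∎

**Lemma A.3 (Laws on a grid).**

(i) For each $P\in\mathcal P$, there is a law on the grid with the same mean that is at least as close as $P$ to every grid law.

(ii) Let $Q_i$ and $Q_i'$ be finitely many pairs of grid laws, where each $Q_i$ gives every grid point mass at least $p$. If $\sum_in_iW_1(Q_i',Q_i)^2\le\kappa^2$ with $\kappa=p/(4K)$, then the total variation distance between $\bigotimes_iQ_i^{n_i}$ and $\bigotimes_i(Q_i')^{n_i}$ is at most $1/4$.

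(iii) Let $P_0$ be uniform on the grid, and let $f$ be constant on each $I_k$ with $|f|\le1/\{4(K+1)\}$. Then $G_0+f$ is the survival function of a grid law with all masses at least $1/\{2(K+1)\}$.

*Proof.* For (i), average $G_P$ over each $I_k$ and apply Jensen's inequality.

For (ii), drop the index $i$. Let $d_k$ be the value of $G_{Q'}-G_Q$ on $I_k$, with $d_0=d_{K+1}=0$. The two masses at $k/K$ differ by $d_k-d_{k+1}$. Hence

$$
\mathrm{KL}(Q'\,\|\,Q)\le\chi^2(Q'\,\|\,Q)\le\frac4p\sum_kd_k^2\le\frac{4K^2}{p}W_1(Q',Q)^2 .
$$

The divergence between the product laws is thus at most $4K^2\kappa^2/p=p/4\le1/8$. Pinsker's inequality gives the claim.

For (iii), each mass equals $1/(K+1)$ before the perturbation and changes by at most $2\max|f|$. ∎

### A.2 Proof of Proposition 3.1

*Part (i).* The program (A.1) is feasible under (W). Attach multipliers $\beta_j\ge0$ to its last $J$ constraints and maximize the Lagrangian over $0\le x_S\le a_S$. The result is $D(\beta)$, so linear programming duality gives (i).

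*Part (ii).* The hyperplanes $\sum_j\beta_j\sigma_j(S)=1$ cut the nonnegative orthant into finitely many polyhedra, none of which contains a line. On each of them, $D$ is affine and bounded below. Its minimum is therefore attained at a vertex.

At a nonzero vertex $\beta$ with support $I$, there are $|I|$ active hyperplanes whose normals, restricted to $I$, are linearly independent. Thus $\beta_I=N^{-1}\mathbf 1$ for an invertible sign matrix $N$, and $\|\beta\|_1\le H_J$. Increasing all radii by $\delta$ increases $D(\beta)$ by $\delta\|\beta\|_1$. Evaluating at a minimizing vertex gives

$$
U(\rho+\delta\mathbf 1)\le U(\rho)+\delta\max_{\text{vertices }\beta}\|\beta\|_1\le U(\rho)+H_J\delta.\tag{A.2}
$$

Now suppose $s>0$. Let $P$ attain $U(\rho+\delta\mathbf 1)$, and put $t=s/(s+\delta)$. The mixture $(1-t)P_0+tP$ is within distance $(1-t)(\rho_j-s)+t(\rho_j+\delta)=\rho_j$ of $P_j$. Hence $U-\mu_0\ge t\{U(\rho+\delta\mathbf 1)-\mu_0\}$, which is the second bound.

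*Part (iii).* We list the vertices with support of size at most three. Support of size one gives the unit vectors $e_j$.

Suppose that $N\beta=\mathbf 1$, where $\beta$ has positive entries and $N$ is an invertible sign matrix of order $k\ge2$. Two distinct rows cannot be comparable coordinatewise, since they have the same inner product with $\beta$. In particular, no row is constant.

- For $k=2$, the rows would be $(1,-1)$ and $(-1,1)$, so $N$ would be singular.
- For $k=3$, suppose a row has a single positive entry, say $(1,-1,-1)$. Every other row must then begin with $-1$. Its inner product with $\beta$ is at most $-\beta_1+\beta_2+\beta_3=-1$, a contradiction. So each row has exactly one negative entry, and $\beta=(1,1,1)$.

We have $D(0)=1$ and $D(e_j)=\mu_j+\rho_j$, which proves the claim for $J\le2$.

For $J=3$, put $A_i=\sum_{|S|=i}a_S$. Then $\sum_j\mu_j=A_1+2A_2+3A_3$, and

$$
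D(1,1,1)=\sum_j\rho_j-\sum_j\mu_j+2A_2+4A_3=\sum_j\rho_j+A_3-A_1 .
$$

Finally, $\int\operatorname{med}(G_1,G_2,G_3)=A_2+A_3$ and $\frac12\sum_{i<j}W_1(P_i,P_j)=\int(\max_jG_j-\min_jG_j)=A_1+A_2$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

*Part (i).* Put $u_j=G_j-G_0$, $d_j=\|u_j\|$ and $q_j=\int(u_j)_+$, so that $\mu_j-\mu_0=2q_j-d_j$. Define

$$
x_j=\tfrac12(h+d_j-\rho_j)_+ .
$$

Since $h\le\mu_j+\rho_j-\mu_0$, we have $x_j\le q_j$. Since $h\le h_J$, we also have

$$
\sum_jx_j\le\tfrac J2(h-s)_+\le h .
$$

Let $t_j=x_j/q_j\in[0,1]$, with $0/0=0$, and let $f_j=t_j(u_j)_+$. The function

$$
G_0+f_j=\max\{G_0,\ (1-t_j)G_0+t_jG_j\}
$$

is a survival function. So is $G'=G_0+\max_jf_j$, whose integral is at most $\mu_0+h\le1$. Choose $\tau\in[0,1]$ so that $G=(1-\tau)G'+\tau$ has integral $\mu_0+h$.

The function $f=G-G_0$ satisfies $f\ge f_j\ge0$ and $\|f\|=h$. Therefore

$$
\|G-G_j\|\le\|f-f_j\|+\|f_j-u_j\|=(h-x_j)+(d_j-x_j)\le\rho_j .
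$$

*Part (ii).* The cyclic configuration is well defined by Lemma A.3(iii). At each $y$, one of the values $u_j(y)$ is $Jr/2$, one is $-Jr/2$, and the other $J-2$ are zero. For any $P$ and $f=G_P-G_0$, it follows that

$$
\sum_{j=1}^J|f-u_j|\ge Jr+(J-2)|f| .
$$

Integrating shows that every $P$ in the intersection has

$$
W_1(P,P_0)\le\frac{J(\rho_1-r)}{J-2}=h_J.
$$

Together with $U\le B$ and part (i), this proves (ii). ∎

*Corollary 3.3.* Here $s=\rho_1(1-1/c)$ and $0<B-\mu_0\le\rho_1$. Part (i) bounds the ratio below by $\min\{1,h_J/\rho_1\}$, which is the stated value. By part (ii), the cyclic configuration with $cr\le1/2$ attains it. The inequality $J(c-1)<c(J-2)$ is equivalent to $J>2c$. ∎

### A.4 Proof of Theorem 3.4

Let $E$ be the event that $W_1(\hat P_j,P_j)\le\varepsilon_j$ for every observed group, including the experimental arm. By Lemma A.2 and a union bound, $\mathbb P(E)\ge1-\alpha$.

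On $E$, the law $P_0$ is feasible in the definition of $\hat U$. Every feasible law is within $\rho_j+2\varepsilon_j$ of $P_j$. Hence, on $E$,

$$
\mu_0\le\hat U\le\mu_0+\omega(2\varepsilon_0,\dots,2\varepsilon_J),\qquad|\bar Y_T-\mu_T|\le\varepsilon_T .
$$

The test therefore does not reject on $E$ if $\theta\le0$. It rejects on $E$ if $\theta>2\varepsilon_T+\omega(2\varepsilon_0,\dots,2\varepsilon_J)$.

Finally,

$$
\omega(2\varepsilon_0,\dots,2\varepsilon_J)\le\min\{2\varepsilon_0,\ U(\rho+\ell m^{-1/2}\mathbf 1)-\mu_0\},
$$

and Proposition 3.1(ii) gives the remaining claims. ∎

### A.5 Proofs of Theorem 3.5 and Corollary 3.6

In each part we exhibit an alternative with configuration $\mathbf P$ whose data law is within total variation $1/4$ of a null data law. A valid test has power at most $1/2$ there, so the effect at that alternative is a lower bound on $\Theta(\varphi;\mathbf P)$.

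*Part (i).* Let $P$ attain $U$, and take $P_T=P$. Replacing $P_0$ by $P$ gives a null point that satisfies (W). Since $n_0=0$, the data law is unchanged.

*Part (ii).* Let $P$ attain $\omega(\delta)$. By Lemma A.3(i), we may take $P$ on the grid. For $j=0,\dots,J$, define

$$
P_j'=(1-t_j)P_j+t_jP,\qquad t_j=\min\{1,\ \delta_j/W_1(P,P_j)\},
$$

with $t_j=1$ if $P=P_j$. Since $W_1$ is induced by a norm,

$$
W_1(P_j',P_j)\le\delta_j,\qquad W_1(P_j',P)=\bigl(W_1(P,P_j)-\delta_j\bigr)_+\le\rho_j .
$$

In particular, $P_0'=P$. With $P_T=P$, the configuration $(P_0',\dots,P_J')$ is a null point that satisfies (W). The configuration $\mathbf P$ with the same $P_T$ has effect $\omega(\delta)$. The sum of $n_j\delta_j^2$ over the observed control groups is at most $\kappa^2$, so Lemma A.3(ii) applies. This gives $\Theta(\varphi;\mathbf P)\ge\omega(\delta)$.

Next, $\kappa\le p\le1-\mu_0$. So a mixture $Q$ of $P_0$ and the point mass at one satisfies $\mu(Q)-\mu_0=W_1(Q,P_0)=\kappa/\sqrt{n_T}$. Comparing $P_T=Q$ with $P_T=P_0$ by Lemma A.3(ii) gives $\Theta(\varphi;\mathbf P)\ge\kappa/\sqrt{n_T}$.

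For $\lambda\ge1$, if $P$ is feasible for $\omega(\lambda\delta)$, then $(1-1/\lambda)P_0+P/\lambda$ is feasible for $\omega(\delta)$. Thus $\omega(\lambda\delta)\le\lambda\omega(\delta)$. Take $\lambda=\ell\sqrt{J+1}/\kappa$, so that $2\varepsilon_j=\lambda\delta_j$. Theorem 3.4 gives

$$
\Theta(\varphi^\ast;\mathbf P)\le\lambda\kappa/\sqrt{n_T}+\lambda\omega(\delta)\le2\lambda\,\Theta(\varphi;\mathbf P).
$$

*Part (iii).* Let $h=\min\{B-\mu_0,h_J,\kappa/\sqrt{n_0}\}$. Theorem 3.2(i) and Lemma A.3(i) give a grid law $P$ in all the balls with mean $\mu_0+h$ and $W_1(P,P_0)\le h$. Take $P_T=P$, and compare $\mathbf P$ with the null configuration $(P,P_1,\dots,P_J)$ by Lemma A.3(ii).

Under (M), take $h=\min\{B-\mu_0,\kappa/\sqrt{n_0}\}$ instead. Let $P$ be the mixture of $P_0$ and the point mass at one with mean $\mu_0+h$, so that $W_1(P,P_0)=h$. Since $\mu_j-\rho_j\le\mu_0\le\mu(P)\le\mu_j+\rho_j$, the configuration $(P,P_1,\dots,P_J)$ satisfies (M). The same comparison applies. ∎

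*Corollary 3.6.* Here $U=\mu_0$ by Theorem 3.2(ii). The vertices listed in Appendix A.2 have $\|\beta\|_1\le3$, so (A.2) and the proof of Theorem 3.4 give the upper bound.

For the lower bound, $B-\mu_0=r$ and $\kappa=(1/8)/12=1/96$. The claim under (M) is Theorem 3.5(iii). A valid test that ignores one source is also valid in the two-source model, since the ignored law can be set equal to $P_0$. Theorem 3.5(iii) then applies with $h_2=\infty$. ∎

### A.6 Proof of Theorem 3.7

*Construction.* Let $N$, of order $K\le J$, attain $H_J$. Choose a sign vector $t'$ with $\|N^{-1}t'\|_1=H_J$. Let $t$ hold the signs of $N^{-1}t'$, with $+1$ at zero entries. Put

$$
M=\operatorname{diag}(t')\,N\operatorname{diag}(t).
$$

Then $M$ is an invertible sign matrix with $\|M^{-1}\|_{\infty\to1}=H_J$. The vector $\beta=M^{-1}\mathbf 1$ is nonnegative and has $\sum_j\beta_j=H_J$.

Let $P_0$ be uniform on the grid with $K+1$ points, and put $b=1/\{4(K+1)\}$. For $j\le K$, let $M_j$ be the step function equal to $M_{kj}$ on $I_k$, and set

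$$
G_j=G_0-bM_j.
$$

Let any remaining sources be copies of source 1, and let all radii equal $b$. Then (W) holds. By Lemma A.3(iii), the configuration is $(K,p)$-ordinal with $p=1/\{2(K+1)\}$.

For any $P$, with $f=G_P-G_0$,

$$
W_1(P,P_j)=\int|f+bM_j|\ge b+\int M_jf,\tag{A.3}
$$

with equality if $|f|\le b$. Since $M\beta=\mathbf 1$, we have $\sum_j\beta_jM_j\equiv1$. If $P$ is in every ball, then (A.3) gives

$$
\mu(P)-\mu_0=\sum_j\beta_j\int M_jf\le0.
$$

Hence $U=\mu_0$.

Now let $0\le x\le b/(KH_J)$, and let $f$ equal $Kx\,(M^{-\top}\mathbf 1)_k$ on $I_k$. The norm $\|\cdot\|_{\infty\to1}$ is invariant under transposition, so $\|M^{-\top}\mathbf 1\|_1\le H_J$. It follows that

$$
|f|\le b,\qquad\|f\|\le H_Jx,\qquad\int M_jf=x,\qquad\int f=H_Jx .
$$

By Lemma A.3(iii) and (A.3), $G_0+f$ defines a law at distance $b+x$ from every source. Its mean is $\mu_0+H_Jx$, and it is within $H_Jx$ of $P_0$. Therefore

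$$
U(\rho+x\mathbf 1)-U(\rho)\ge H_Jx,\qquad
\omega(\delta_0,\delta_1,\dots,\delta_1)\ge\min\{\delta_0,\ H_J\delta_1,\ b/K\}.\tag{A.4}
$$

The second inequality follows by taking $x=\min\{\delta_0/H_J,\ \delta_1,\ b/(KH_J)\}$.

*Part (i).* The first inequality in (A.4) shows that $H_J$ cannot be reduced. Comparing it with (A.2) shows that $H_J$ equals the largest $\ell_1$ norm of a vertex. The list of vertices in Appendix A.2 then gives $H_1=H_2=1$ and $H_3=3$.

By Cramer's rule and Hadamard's inequality, every entry of $N^{-1}$ is at most $J^{J/2}$ in absolute value. Hence $H_J\le J^{2+J/2}$.

For the lower bound we use the theorem of Alon and Vũ (1997): the largest absolute entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$. Let $A$ be an extremal matrix with $n=J-1$, and form the sign matrix

$$
N=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2A\end{pmatrix}.
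$$

Its Schur complement is $-2A$, so $N$ is invertible and the lower right block of $N^{-1}$ is $-A^{-1}/2$. The norm $\|\cdot\|_{\infty\to1}$ is at least the absolute value of any entry. Thus $H_J\ge J^{(1/2+o(1))J}$.

*Part (ii).* Apply Theorem 3.5(ii) with $\kappa=1/\{8K(K+1)\}$, and use the second inequality in (A.4). Both $\kappa/\sqrt{J+1}$ and $b/K$ are at least $1/\{8(J+1)^{5/2}\}$, which gives the claim. ∎

### A.7 Proof of Proposition 3.8

By Lemma A.2, with probability at least $1-\gamma$, every external empirical law is within $\eta_j$ of $P_j$. On this event, the triangle inequality and Proposition 3.1(ii) give

$$
U\le\hat U_H\le U+2H_J\max_j\eta_j .
$$

The left side of the inequality that defines $\psi_w$ equals

$$
R+\theta-w(\hat U_H-\mu_0),\qquad R=(\bar Y_T-\mu_T)-(1-w)(\bar Y_0-\mu_0).
$$

Condition on the external data, which fixes $w$ and $\hat U_H$. The outcomes are bounded and the trial variances are bounded below. By the Berry–Esseen theorem, $R/v(w)$ is asymptotically standard normal. By Chebyshev's inequality for the sample variances, $\hat v(w)/v(w)\to1$ in probability. Both statements are uniform in the laws and in $w\in[0,1]$.

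Under $H_0$, we have $\theta-w(\hat U_H-\mu_0)\le0$ on the event above, which proves (i). Under the conditions of (ii), the event has probability tending to one and $\max_j\eta_j=o(n_T^{-1/2})=o(v(w))$. So $\hat U_H$ may be replaced by $U$, which proves (ii). ∎
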